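# A Short Proof of Convergence to Nash Equilibria under Perturbed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chasparis, Shamma and Rantzer proposed a reinforcement learning scheme in which an agent experiments only when its strategy is nearly pure. Their main theorem asserts almost sure convergence to an arbitrarily small neighborhood of the Nash equilibria when the replicator dynamics has a strict Lyapunov function. This paper gives a short, self-contained proof. We flatten the Lyapunov function around its finitely many values at pure profiles, which makes it a Lyapunov function for the perturbed dynamics. Maximizing one coordinate then shows that a limit set near a pure profile is a single point. Beyond calculus, the argument needs only martingale convergence and the Arzelà–Ascoli theorem. It also sharpens the theorem: the strategies converge to the stationary set of the perturbed dynamics itself, rather than to a neighborhood of it.

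## 1 Introduction

Reinforcement learning models agents who see only their own actions and rewards, and who shift probability toward the actions that have paid well [1]. On average such agents follow the replicator dynamics [2]. Every pure profile is stationary for that dynamics and the noise vanishes there, so the usual nonconvergence theorem for unstable points [3] does not apply. Whether learning can lock into a non-Nash profile then depends on the step sizes [4, 5].

One remedy is to perturb the choice of actions [6]. Chasparis, Shamma and Rantzer [7] studied a perturbation that acts only near pure strategies. Their main result, Theorem 7.1, states that the process converges almost surely to an invariant set within a distance $\delta$ of the stationary points of the perturbed dynamics. Its force comes from two accompanying assertions: $\delta$ can be made arbitrarily small, and those stationary points are close to Nash equilibria.

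The argument of [7] first classifies the perturbed stationary points through the implicit function theorem. It then combines a drift inequality with an exit-time theorem [8] and a theorem of the ODE method [9]. The drift inequality is obtained by taking $\delta$ so large that the neighborhood contains every pure profile, Nash or not, and it can fail for small $\delta$ (see Section 7).

We know of no other proof of the theorem. Later work on perturbed automata [10] concerns constant step sizes and invariant measures. General results on biased stochastic approximation [11, 12] place the limit set near the chain-recurrent set of the unperturbed dynamics. That set contains the non-Nash pure profiles. Moreover, it is usually identified with the stationary set through a Sard-type condition, which is not among the hypotheses here.

This paper proves the theorem from three short lemmas, with arbitrarily small $\delta$ and with the limit located near the Nash equilibria. The implicit function theorem, the prior classification of stationary points and the exit-time theory all drop out. The part of the ODE method that we need is proved in a few lines, and no result of [7] is used.

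Sections 2 and 3 describe the game and the learning scheme. Section 4 contains the only probabilistic step. Section 5 treats the dynamics near a pure profile, and Section 6 proves the theorem. Section 7 applies it to potential games, and Section 8 concludes. Appendix A, which the main proof does not use, removes a convention of [7] on the perturbation function.

**Notation:**

- $|x|$ is the Euclidean norm and $|x|_\infty$ the maximum norm.
- $\Delta(m)$ is the probability simplex in $\mathbb R^m$, with vertices $e_s$, and $\Pi_\Delta$ is the projection onto it.
- $\mathcal B_\delta(A)$ is the set of strategy profiles at distance less than $\delta$ from $A$. It is empty if $A$ is.
- A set is *invariant* for an ODE if each of its points lies on a solution that stays in the set for all $t\in\mathbb R$.

## 2 Terminology

Each agent $i\in\{1,\dots,n\}$ has $m_i\ge2$ actions and receives the reward $R_i(\alpha)$ at the action profile $\alpha$. (An agent with one action never moves and can be deleted.) Strategy profiles form the set $\mathbf\Delta=\prod_i\Delta(m_i)$, with relative interior $\mathbf\Delta^o$ and vertex set $\mathbf\Delta^*$. At a profile $\sigma$, let $U_{is}(\sigma)$ be the expected reward of agent $i$ for action $s$, and let $u_i(\sigma)=\sum_s\sigma_{is}U_{is}(\sigma)$.

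We identify a vertex $v$ with the action profile $(v_1,\dots,v_n)$ played there. The *gains from deviation* at $v$ are
$$\Lambda_{is}=R_i(s,v_{-i})-R_i(v),\qquad s\ne v_i .$$
The vertex is a *strict Nash equilibrium* when all of them are negative.

## 3 Perturbed Learning Automata

### 3.1 The scheme

The state at time $k$ is $x(k)\in\mathbf\Delta$, with $x(0)$ arbitrary. In state $x$, the agents draw their actions independently from
$$\sigma_{is}=(1-\zeta_i)x_{is}+\zeta_i/m_i,\qquad \zeta_i=\zeta_i(x_i,\lambda). \tag{1}$$
After playing $\alpha(k)$, they update by
$$x_i(k+1)=\Pi_\Delta\big[x_i(k)+\epsilon(k)Y_i(k)\big],\qquad Y_i(k)=R_i(\alpha(k))\,\big(e_{\alpha_i(k)}-x_i(k)\big).$$
The step sizes are positive numbers with $\sum\epsilon(k)=\infty$ and $\sum\epsilon(k)^2<\infty$. This covers the choice $\epsilon(k)=1/(k^\nu+1)$, $\nu\in(1/2,1]$, of [7]. We fix a bound $M$ for $|Y(k)|$ that depends only on the game.

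**Assumption 3.1 (Rewards).** *All rewards are strictly positive.*

**Assumption 3.2 (Perturbation).** *Each $\zeta_i:\Delta(m_i)\times[0,1]\to[0,1]$ is continuously differentiable and, for a threshold $\beta\in(0,1)$:*

*(a) $\zeta_i(x_i,\lambda)=0$ when $|x_i|_\infty<\beta$;*

*(b) $\zeta_i(x_i,\lambda)=\lambda$ when $x_i$ is a vertex;*

*(c) $\zeta_i(x_i,0)=0$.*

Conditions (a) and (b) are the first two items of [7, Assumption 3.2], whose other two items we do not need. Condition (c) says that $\lambda=0$ is the unperturbed scheme, a convention in force throughout [7] (see its Sections 3.2, 4.2 and 5.1). Since it is not one of the four listed items, Appendix A proves the theorem of [7] without it as well.

### 3.2 Mean-field dynamics

The conditional expectation of $Y(k)$ given the past is $g^\lambda(x(k))$, where
$$g^\lambda_{is}(x)=\sigma_{is}U_{is}(\sigma)-u_i(\sigma)x_{is}. \tag{2}$$
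The mean field of [7] is defined by the same expectation. Its expanded formula there shows $U(x)$ for $U(\sigma)$; we keep $U(\sigma)$ because the opponents also draw from (1).

The field $g^\lambda(x)$ is $C^1$ jointly in $(x,\lambda)$ and bounded by $M$. At $\lambda=0$ it is the replicator field
$$g_{is}(x)=x_{is}\big(U_{is}(x)-u_i(x)\big).$$
Let $\mathcal S^\lambda$ and $\mathcal S$ be the zero sets of $g^\lambda$ and $g$. Invariance always refers to the ODE $\dot x=g^\lambda(x)$.

## 4 Background Convergence Analysis

Let $L$ be the random set of limit points of $\{x(k)\}$. It is nonempty and compact, and $\operatorname{dist}(x(k),L)\to0$. The next lemma is standard: part (a) belongs to the ODE method [9, 13], and part (b) is a form of the almost-supermartingale argument [14]. We include the proof for completeness.

**Lemma 4.1 (Limit set).** *Fix $\lambda$ and a $C^2$ function $F$ on $\mathbf\Delta$. Almost surely:*

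*(a) $L$ is connected and invariant;*

*(b) if $\nabla F\cdot g^\lambda\le0$ on a neighborhood of $L$, then $F$ is constant on $L$.*

**Proof.** The projection is inactive once $\epsilon(k)\max_{i,\alpha}R_i(\alpha)\le1$, and we discard the finitely many earlier steps. By Taylor's formula, the increments of
$$F(x(k))-\sum_{l<k}\epsilon(l)\,(\nabla F\cdot g^\lambda)(x(l)) \tag{3}$$
are $\epsilon(k)\nabla F(x(k))\cdot[Y(k)-g^\lambda(x(k))]+O(\epsilon(k)^2)$. The first terms sum to an $L^2$-bounded martingale and the remainders are summable. Hence (3) converges almost surely.

Under the condition in (b), the sum in (3) is eventually monotone. It is also bounded, because $F$ is. So the sum converges, $F(x(k))$ converges too, and (b) follows.

For (a), let $X(t)$ be the piecewise linear path that visits $x(k)$ at time $\sum_{l<k}\epsilon(l)$. Then $L=\bigcap_T\overline{X([T,\infty))}$ is a decreasing intersection of compact connected sets, so it is connected. Next apply (3) to the coordinate functions. Since $X$ and $g^\lambda$ are Lipschitz, replacing the sum by an integral costs $O(\epsilon(l)^2)$ at step $l$. Thus
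$$X(t)-\int_0^tg^\lambda(X(\tau))\,d\tau\quad\text{converges as }t\to\infty. \tag{4}$$
Given $y_0\in L$, choose $t_j\to\infty$ with $X(t_j)\to y_0$. By Arzelà–Ascoli, a subsequence of the paths $X(t_j+\cdot)$ converges locally uniformly to a path $y:\mathbb R\to L$. By (4), $y(t)=y_0+\int_0^tg^\lambda(y(\tau))\,d\tau$. □

## 5 Stationary Points

The following is Assumption 5.1 of [7], restated.

**Assumption 5.1 (Stationary set).** *$\mathcal S=\mathbf\Delta^*\cup K$, where $K$ is a compact, possibly empty, subset of $\mathbf\Delta^o$.*

At a point of $K$ every agent is indifferent among all its actions, so $K$ consists of Nash equilibria. Let $\beta_0<1$ be the largest coordinate of any point of $K$, with $\beta_0=0$ if $K$ is empty. For $\beta>\beta_0$, Assumption 3.2(a) gives
$$g^\lambda=g\ \text{ on an open neighborhood of }K\text{ that does not depend on }\lambda. \tag{5}$$

Also, *no gain $\Lambda_{is}$ at a vertex $v$ is zero*. Otherwise the whole edge from $v$ to $(s,v_{-i})$ would be stationary, whereas $v$ is isolated in $\mathcal S$.

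**Lemma 5.1 (Invariant sets near a vertex).** *There is $r_0\in(0,1)$ with the following property. If $0<\lambda<r_0$, $v$ is a vertex, and $E\subset\mathcal B_{r_0}(v)$ is nonempty, compact and invariant, then $E$ is a single stationary point and $v$ is a strict Nash equilibrium.*

**Proof.** Use the $x_{is}$ with $s\ne v_i$ as coordinates on $\mathbf\Delta$, so that $v$ is the origin, and let $\|\cdot\|$ be the maximum norm in these coordinates. Rewrite (2) as
$$g^\lambda_{is}(x)=a_{is}\,x_{is}+\zeta_i\,U_{is}(\sigma)/m_i,\qquad a_{is}=(1-\zeta_i)U_{is}(\sigma)-u_i(\sigma). \tag{6}$$
For $\lambda=0$ the second term vanishes identically and $a_{is}(v)=\Lambda_{is}\neq0$, so the Jacobian at $v$ is $\operatorname{diag}(\Lambda_{is})$. By continuity and the mean value theorem, we can choose $r_0$ so that, on $\mathcal B_{r_0}(v)$ and for $\lambda<r_0$, each $a_{is}$ has the sign of $\Lambda_{is}$ and
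$$\big|g^\lambda_{is}(x)-g^\lambda_{is}(y)-\Lambda_{is}(x_{is}-y_{is})\big|\le\tfrac12|\Lambda_{is}|\,\|x-y\|. \tag{7}$$

Choose $x,y\in E$ and a coordinate $(i,s)$ that maximize $d=x_{is}-y_{is}$. Then $d=\|x-y\|$ is the diameter of $E$. On $E$, this coordinate is largest at $x$ and smallest at $y$, so invariance gives $g^\lambda_{is}(x)=g^\lambda_{is}(y)=0$. Now (7) reads $d\le d/2$. Hence $E=\{x\}$, and $x$ is stationary.

Suppose $\zeta_i=0$ at $x$ for some $i$. Then (6) forces $x_{is}=0$ for all $s\ne v_i$, so $x_i$ is a vertex and $\zeta_i=\lambda>0$, a contradiction. The second term of (6) is therefore positive for every $(i,s)$. So every $a_{is}$ is negative, and so is every $\Lambda_{is}$. □

The diagonal Jacobian and the sign obstruction at a non-Nash vertex appear in [7, Appendix A], following [6]. The maximization is a direct way to obtain the familiar isolation property of a hyperbolic equilibrium.

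## 6 Convergence of Perturbed Dynamics

The last hypothesis is Assumption 7.1 of [7].

**Assumption 6.1 (Lyapunov function).** *There is a $C^2$ function $V:\mathbf\Delta\to\mathbb R_+$ such that $D=-\nabla V\cdot g$ is nonnegative and vanishes exactly on $\mathcal S$.*

For small $\lambda$, the perturbation can make $V$ increase only near the vertices. The values of $V$ there fill a few short intervals, and we collapse each interval to a point.

**Lemma 6.1 (Localization).** *Let $\beta>\beta_0$ and $r>0$. For every sufficiently small $\lambda$, almost surely $L\subset\mathcal B_r(\mathcal S)$.*

**Proof.** Let $c>0$ be a lower bound for $D$ outside $\mathcal B_{r/2}(\mathcal S)$, and put $\gamma=cr/(4M)$. Choose $\rho\in(0,r/2]$ so small that the compact intervals
$$I_v=V\big(\overline{\mathcal B_\rho(v)}\big),\qquad v\in\mathbf\Delta^*,$$
have total length less than $\gamma$. For small $\lambda$,
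$$\nabla V\cdot g^\lambda\le-D/2\qquad\text{on }\mathbf\Delta\setminus\mathcal B_\rho(\mathbf\Delta^*). \tag{8}$$
Indeed, (8) holds on the neighborhood of $K$ in (5). On the compact remainder, $D$ is bounded away from zero and $g^\lambda\to g$ uniformly.

Define the nondecreasing $C^2$ function
$$\varphi(t)=\int_0^t\prod_{v\in\mathbf\Delta^*}\operatorname{dist}(\tau,I_v)^2\,d\tau .$$
The derivative of $\varphi\circ V$ along $g^\lambda$ is $\varphi'(V)\,\nabla V\cdot g^\lambda$. It is zero on $\mathcal B_\rho(\mathbf\Delta^*)$, and nonpositive elsewhere by (8). By Lemma 4.1(b), $\varphi\circ V$ is almost surely constant on $L$. Since $\varphi'>0$ outside the intervals $I_v$, *any two values of $V$ on $L$ differ by less than $\gamma$.*

Suppose that some $y\in L$ lies outside $\mathcal B_r(\mathcal S)$. The solution starting at $y$ stays in $L$ and has speed at most $M$, so it stays outside $\mathcal B_{r/2}(\mathcal S)$ for a time $r/(2M)$. By (8), $V$ drops during that time by at least $(c/2)\cdot r/(2M)=\gamma$, a contradiction. □

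Monotone reparametrization of a Lyapunov function is an old device. Playing the decrease along an orbit against a thin set of critical values is also familiar; compare [15, Proposition 6.4]. Here only the values at the vertices are flattened, so nothing needs to be known about $V(K)$.

**Theorem 6.1 (Convergence to Nash equilibria).** *Let Assumptions 3.1, 3.2, 5.1 and 6.1 hold, with $\beta\in(\beta_0,1)$. For every $\delta>0$ there is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$ and any initial condition, almost surely one of the following occurs:*

*(a) $x(k)$ converges to the set $K$ of interior Nash equilibria;*

*(b) $x(k)$ converges to a point of $\mathcal S^\lambda$ within distance $\delta$ of a strict Nash equilibrium.*

*In particular,*
$$\mathbb P\Big[\lim_{k\to\infty}\operatorname{dist}(x(k),\mathcal S^\lambda)=0\Big]=1. \tag{9}$$

**Proof.** Take $r\le\min\{\delta,r_0\}$ so small that $g^\lambda=g$ on $\mathcal B_r(K)$ and the sets $\mathcal B_r(K)$ and $\mathcal B_r(v)$, $v\in\mathbf\Delta^*$, are pairwise disjoint. Take $\lambda<r_0$ small enough for Lemma 6.1. Almost surely, the connected invariant set $L$ lies in one of these sets.

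If $L\subset\mathcal B_r(v)$, Lemma 5.1 gives (b). If $L\subset\mathcal B_r(K)$, then $V$ is constant on $L$ by Lemma 4.1(b). As in LaSalle's principle, invariance gives $D=0$ on $L$, so $L\subset K$, which is (a). Finally, $K\subset\mathcal S^\lambda$ by (5), so (9) holds. □

This contains Theorem 7.1 of [7]. That theorem asserts that, for some $\delta=\delta(\beta,\lambda)$, almost surely $\liminf_k\operatorname{dist}(x(k),\mathcal B_\delta(\mathcal S^\lambda))=0$ and $x(k)$ converges to an invariant set in $\mathcal B_\delta(\mathcal S^\lambda)$. By (9), both conclusions hold for *every* positive radius at once, with $L$ as the invariant set. Alternatives (a) and (b) give convergence to an arbitrarily small neighborhood of the Nash equilibria.

## 7 Specialization to Potential Games

**Corollary 7.1 (Potential games).** *In Theorem 6.1, Assumption 6.1 may be replaced by the existence of a $C^2$ function $f$ with $\nabla_{x_i}f=(U_{is})_s$ for every $i$.*

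**Proof.** As in [7], take $V=\max f-f$. Then $D=\sum_{i,s}x_{is}(U_{is}(x)-u_i(x))^2$, which is nonnegative and vanishes exactly when $g(x)=0$. □

**Example (Why $V$ is flattened).** Let two agents share the payoff matrix
$$\begin{pmatrix}6&3\\7&4\end{pmatrix},$$
and let $p$ and $q$ be the probabilities of the second row and the second column. Then $f=6+p-3q$, $V=1-p+3q$ and $\mathcal S=\mathbf\Delta^*$. At the vertex $p=q=0$,
$$\nabla V\cdot g^\lambda=-\tfrac\lambda2\big(7-\tfrac{3\lambda}2\big)+\tfrac{3\lambda}2\big(3+\tfrac\lambda2\big)=\lambda+\tfrac32\lambda^2>0 .$$
This vertex is not a Nash equilibrium, so by Lemma 5.1 its distance from $\mathcal S^\lambda$ is at least $r_0$ for all small $\lambda>0$. Thus the inequality $\nabla V\cdot g^\lambda<0$ outside $\mathcal B_\delta(\mathcal S^\lambda)$, used in [7, Lemma 7.1], is not available for arbitrarily small $\delta$.

## 8 Conclusions

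Convergence of the perturbed scheme rests on two facts. A Lyapunov function flattened around its values at the vertices survives the perturbation, and this confines the limit set to a neighborhood of the unperturbed stationary points. Near a vertex the mean field is almost diagonal, so a limit set there is one stationary point, and positive rewards force the vertex to be a strict Nash equilibrium.

## A Dispensing with Assumption 3.2(c)

Without (c), $\zeta_i$ may be large near a vertex even when $\lambda$ is small. The theorem of [7] still holds with an arbitrarily small radius.

**Proposition A.1.** *Keep all the assumptions except 3.2(c). For every $\delta>0$ there is $\beta_1<1$ such that, for $\beta\in(\beta_1,1)$ and $\lambda\in(0,1]$, almost surely $L$ is an invariant set lying within distance $\delta$ of both $\mathcal S^\lambda$ and the set of Nash equilibria.*

**Proof.** Lemma 4.1 did not use (c). Put $b=1-\beta$ and $Z=\sum_i\zeta_i$, and let $R_{\min}$ and $R_{\max}$ be the extreme rewards. Constants in $O(\cdot)$ depend only on the game and on $V$. We first fix a small $r>0$ and then take $b$ small.

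By (2), $g^\lambda=g+O(Z)$. Moreover, whenever $x_{is}\ge1/2$,
$$g^\lambda_{is}=(1-x_{is})\sigma_{is}U_{is}(\sigma)-x_{is}\sum_{q\ne s}\sigma_{iq}U_{iq}(\sigma)\le R_{\max}(1-x_{is})-\tfrac14R_{\min}\zeta_i . \tag{10}$$

*Step 1: localization.* Let $\psi(t)=\max\{t-1+2b,0\}^3/(3b^2)$ and $H(x)=\sum_{i,s}\psi(x_{is})$. The function $H$ is $C^2$ and $O(b)$. On $[0,1]$ we have $0\le\psi'\le4$, with $\psi'=0$ below $1-2b$ and $\psi'\ge1$ on $[\beta,1]$. By (10) and Assumption 3.2(a),
$$\nabla H\cdot g^\lambda\le O(b)-\tfrac14R_{\min}Z.$$
So, for a large constant $C$ independent of $b$, the function $\tilde V=V+CH$ satisfies
$$\tilde V=V+O(b),\qquad \nabla\tilde V\cdot g^\lambda\le-D+O(b).$$
For small $b$ we also have $\tilde V=V$ and $g^\lambda=g$ on a fixed neighborhood of $K$.

Choose $\gamma$ and $\rho$ as in Lemma 6.1. For small $b$, inequality (8) holds with $\tilde V$ on its left side, and the intervals $\tilde V(\overline{\mathcal B_\rho(v)})$ have total length less than $\gamma$. The rest of that proof needs only these two facts, so $L\subset\mathcal B_r(\mathcal S)$ almost surely. As in Theorem 6.1, either $L\subset K$, and we are done, or $L\subset\mathcal B_r(v)$ for a vertex $v$.

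*Step 2: $v$ is a strict Nash equilibrium.* Follow a solution in $L$. Integrating (10) with $s=v_i$ gives $\int_0^TZ\,dt=O(rT+1)$. In (6) we have $a_{is}=\Lambda_{is}+O(r+Z)$. Hence, for small $r$, $\int_0^Ta_{is}\,dt$ tends to $+\infty$ or $-\infty$ according to the sign of $\Lambda_{is}$.

Suppose $\Lambda_{is}>0$. Since $\dot x_{is}\ge a_{is}x_{is}$ and $x_{is}$ is bounded, $x_{is}\equiv0$. Then $\zeta_i\equiv0$ by (6). Each $x_{iq}$ with $q\ne v_i$ is now a bounded solution of $\dot x_{iq}=a_{iq}x_{iq}$, so it tends to zero. Thus $x_i$ tends to a vertex and $\zeta_i\to\lambda>0$, a contradiction.

*Step 3: $\mathcal S^\lambda$ has a point near $v$.* By Step 2 there is $\theta\in(0,1)$ such that $U_{is}\le\theta u_i$ near $v$ for all $s\ne v_i$. Put $\eta=(1-\theta)r$, and form $\hat\sigma$ as in (1) with $\min\{\zeta_i,\eta\}$ in place of $\zeta_i$. On $Q=\{x\in\mathbf\Delta:x_{iv_i}\ge1-r\text{ for all }i\}$ define
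$$\Phi_{is}(x)=\hat\sigma_{is}U_{is}(\hat\sigma)/u_i(\hat\sigma).$$
For small $r$ we have $\sum_{s\ne v_i}\Phi_{is}\le\theta(r+\eta)\le r$. So $\Phi$ maps $Q$ continuously into itself, and by Brouwer's theorem it has a fixed point $x$.

If $\zeta_i>\eta$ at $x$, then every $x_{is}$ is at least $\eta R_{\min}/(m_iR_{\max})$, which exceeds $b$ when $b$ is small. This gives $|x_i|_\infty<\beta$ and hence $\zeta_i=0$, a contradiction. Therefore $\hat\sigma=\sigma$, and $g^\lambda(x)=0$ by (2).

Every point of $L$ is within $O(r)$ of both $v$ and $x$. Taking $r$ small in terms of $\delta$ completes the proof. □
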